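\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{hyperref}

\newcommand{\Q}{Q_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cost}{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{Worst-case sensitivity of penalized HUM controls\\
to the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how the penalized HUM control of a linear parabolic equation depends on the diffusion coefficient as the penalization parameter $\eps$ tends to zero. We first show that, for null controllable data, its Lipschitz constant with respect to the uniform norm is $O(\eps^{-1/2})$. The main result is that no exponent $\gamma<1/2$ works in all geometries. In the disc (a cylinder if $N\ge3$), controlled from a concentric region whose radius is small in terms of $\gamma$, we construct a smooth time dependent coefficient arbitrarily close to $1$ with the following property. Along a sequence $\eps\to0$, perturbations of size $O(\eps^\gamma)$ in every $C^m$ norm multiply the norm of the control by at least a prescribed, arbitrarily large factor. In particular, in this geometry the null control of minimal $L^2$ norm is a discontinuous function of the diffusion coefficient for the $C^\infty$ topology. This settles a point left open by C\^indea and Lacour.
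\end{abstract}

\section{Introduction}

We are concerned with the controlled equation
\begin{equation}\label{eq:state}
\left\{
\begin{array}{ll}
\partial_t u-\dv(a(t,x)\nabla u)=\chi\varphi & \text{ in }\Q=(0,T)\times\Omega\\
u=0 & \text{ on }\Sigma_T=(0,T)\times\partial\Omega\\
u(0)=y^0 & \text{ in }\Omega,
\end{array}
\right.
\end{equation}
where $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $y^0\in L^2(\Omega)$, and $a\in L^\infty(\Q)$ is bounded below by a positive constant. The measurable function $\chi:\Omega\to[0,1]$ vanishes outside the control region $\omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$. Controls belong to the Hilbert space with norm
\[
\|\varphi\|_\chi^2=\iint_{\Q}\chi|\varphi|^2\,dx\,dt,
\qquad\text{so that}\qquad \|\chi\varphi\|_{L^2(\Q)}\le\|\varphi\|_\chi .
\]
Solutions are taken in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$. Every solution of the adjoint equation
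\begin{equation}\label{eq:adjoint}
\partial_t\psi+\dv(a\nabla\psi)=0\ \text{ in }\Q,\qquad \psi=0\ \text{ on }\Sigma_T
\end{equation}
satisfies
\begin{equation}\label{eq:duality}
(u(T),\psi(T))-(y^0,\psi(0))=\iint_{\Q}\chi\varphi\psi\,dx\,dt .
\end{equation}

For $\eps>0$, the control $\varphi^a_\eps$ given by the penalized Hilbert Uniqueness Method (HUM) is the minimizer of $\|\varphi\|_\chi^2+\eps^{-1}\|u(T)\|^2$. If $y^0$ can be steered to zero at time $T$, we denote by $\varphi_0^a$ the null control of minimal norm and set $\Cost(a)=\|\varphi_0^a\|_\chi$. The state $u^a_\eps$ associated with $\varphi^a_\eps$ then satisfies, by minimality,
\begin{equation}\label{eq:apriori}
\|\varphi^a_\eps\|_\chi\le\Cost(a),\qquad \|u^a_\eps(T)\|\le\sqrt\eps\,\Cost(a)\qquad(\eps\ge0).
\end{equation}
Moreover $\varphi_\eps^a\to\varphi_0^a$ as $\eps\to0$; see \cite{Boyer,GLH}. For the heat equation in a smooth bounded domain, with $\chi=1$ on a nonempty open set, one has $\Cost(1)\le C\|y^0\|$ for every $T>0$ \cite{FI,LR}.

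The dependence of these controls on $a$ matters when a quasilinear equation is controlled by a fixed point argument. C\^indea and Lacour \cite{CL} approach the equation with coefficient $F(|\nabla u|)$ in this way. They rely on \cite[Theorem 1.1]{CL}, which states that, for fixed $\eps$, a mollified version of $\varphi_\eps^a$ is a Lipschitz function of $a$ for the $L^2(\Q)$ norm. At the end of their Section~2 they observe that their constant blows up as $\eps\to0$, so that the continuity of $a\mapsto\varphi_0^a$ remains undecided. We ask whether this blow-up is real, and how fast it can be.

Convergence of norm or time optimal controls under perturbations of the equation is studied in \cite{BT,TWW,Yu}. The difficulties caused by time dependent potentials are analysed in \cite{WXZ} in terms of spaces of adjoint solutions. We know of no earlier lower bound on the growth of the Lipschitz constant of $a\mapsto\varphi_\eps^a$.

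We begin with an upper bound. It follows from a perturbation argument of the kind used for Tikhonov regularization \cite{EHN}, and it identifies the exponent to be reached.

\begin{thm}\label{thm:upper}
Let $a,b\in L^\infty(\Q)$ satisfy $a,b\ge a_\star>0$, and assume that $y^0$ can be steered to zero at time $T$ for the coefficient $a$. Then, for every $\eps>0$,
\[
\|\varphi_\eps^a-\varphi_\eps^b\|_\chi\le\frac{C}{\sqrt\eps}\,\bigl(\|y^0\|+\Cost(a)\bigr)\,\|a-b\|_{L^\infty(\Q)},
\]
where $C$ depends only on $a_\star$ and $T$.
\end{thm}

Thus an error $o(\sqrt\eps)$ on the coefficient does not affect the convergence of the penalized controls to $\varphi_0^a$. Our main result shows that an error $\eps^\gamma$ with $\gamma<1/2$ can destroy it. Let $N\ge2$, let $\mathbb D$ be the unit disc, and write $x=(z,x')$ with $z=x_1+\mathrm ix_2=\rho e^{\mathrm i\theta}$. For $0<r<1$ we consider
\begin{equation}\label{eq:geometry}
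\Omega=\mathbb D\times(0,\pi)^{N-2},\qquad \omega=\{x\in\Omega:\rho<r\},\qquad
\chi=\chi(\rho),\qquad \chi=1\ \text{ for }\rho\le r/2 .
\end{equation}
For $N=2$ the domain is the disc. The function $\chi$ may be a smooth cutoff or the indicator function of $\omega$.

\begin{thm}\label{thm:lower}
Let $N\ge2$ and $0<\gamma<1/2$. There exists $r_0=r_0(N,\gamma)>0$ such that the following holds in the geometry \eqref{eq:geometry} with $r\le r_0$. Let $T>0$, $\Lambda>1$, and let $\mathcal V$ be a neighbourhood of $1$ in $C^\infty(\overline{\Q})$. Then there exist an eigenfunction $y^0$ of the Dirichlet Laplacian, positive numbers $\eps_n\to0$, and coefficients $a,a_n\in\mathcal V$, with values in $[\frac12,\frac32]$ and equal to $1$ for $t\le T/2$, such that:
\begin{enumerate}
\item[(i)] $\|a_n-a\|_{C^m(\overline{\Q})}\le C_m\,\eps_n^\gamma$ for all $m$ and $n$;
\item[(ii)] $\|\varphi_\eps^a\|_\chi\le1$ for all $\eps\ge0$;
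\item[(iii)] $\|\chi\varphi_\eps^{a_n}\|_{L^2(\Q)}\ge\Lambda$ for all large $n$ and all $0\le\eps\le\eps_n$.
\end{enumerate}
\end{thm}

Hence the exponent $1/2$ of Theorem~\ref{thm:upper} is the smallest one valid for all geometries, in each dimension $N\ge2$. Measuring $a-b$ in a $C^m$ norm does not lower it. The lower bound holds a fortiori for the $L^2(\Q)$ norm used in \cite{CL}, and for every $L^q(\Q)$ norm.

For the Lipschitz constant on a set of coefficients, the lower bound holds for every small $\eps$. Given $m\ge0$ and $0<\delta\le1/2$, let $\mathcal A$ be the set of $a\in C^\infty(\overline{\Q})$ with $\|a-1\|_{C^m}\le\delta$ and $a=1$ for $t\le T/2$, and put
\[
\mathcal L(\eps)=\sup\left\{\frac{\|\varphi_\eps^a-\varphi_\eps^b\|_\chi}{\|a-b\|_{C^m}}\ :\ a,b\in\mathcal A,\ a\ne b,\ \|y^0\|\le1\right\}.
\]

\begin{coro}\label{coro:lip}
Let $0<\gamma<1/2$, and consider \eqref{eq:geometry} with $r$ small enough in terms of $N$ and $\gamma$. For all $T$, $m$ and $\delta$ there exist $c,C>0$ such that, for every sufficiently small $\eps>0$,
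\[
c\,\eps^{-\gamma}\le\mathcal L(\eps)\le C\,\eps^{-1/2}.
\]
\end{coro}

The case $\eps=0$ of Theorem~\ref{thm:lower} decides the question of continuity.

\begin{coro}\label{coro:disc}
Consider \eqref{eq:geometry} with $r$ small enough in terms of $N$, and let $T>0$. Every neighbourhood of $1$ in $C^\infty(\overline{\Q})$ contains positive coefficients $a$ and $a_n$, with $a_n\to a$ in $C^\infty(\overline{\Q})$, such that $\|\varphi_0^{a_n}-\varphi_0^a\|_\chi\not\to0$ for every $y^0$ in a dense open subset of $L^2(\Omega)$.
\end{coro}

The construction uses the whispering gallery eigenfunctions of the disc, whose size on $\omega$ is roughly $r^k$ at angular frequency $k$. Laurent and L\'eautaud \cite{LL} used them to show that the small time cost of controlling the heat equation has an exponent of order $|\log r|^2$. Here the coefficient differs from $1$ only on short time intervals which accumulate at $T$, and on each of them it couples a frequency $k$ to a much higher one. Passing from one frequency to the next through the coefficient is an idea from counterexamples to unique continuation, such as \cite{Miller}. Since our coefficient is smooth, it transfers only a tiny part of the state, and the control has to remove the rest.

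We time the couplings so that this removal is cheap, while an adjoint solution which follows the transferred part stays almost invisible from $\omega$. With infinitely many couplings, the state reaches zero at a small cost. If the sequence is stopped and its last coupling is amplified, the invisible adjoint solution reaches the time $T$ and forces a large cost. The difference between the two coefficients is almost the inverse of the final size of this adjoint solution, which produces the exponent $1/2$.

The letter $C$ stands for positive constants which may change from line to line; their dependence is given in each section. Section~\ref{sec:upper} contains the proof of Theorem~\ref{thm:upper}. In Section~\ref{sec:disc} we establish estimates for the heat equation with explicit dependence on $r$. The coefficients are built in Section~\ref{sec:construction}, where Theorem~\ref{thm:lower} and the corollaries are proved.

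\section{Lipschitz estimate for the approximate controls}\label{sec:upper}

In this section $C$ depends only on $a_\star$ and $T$. The following energy estimate is used throughout the paper. If $a\ge a_\star$ and $\partial_tw-\dv(a\nabla w)=\dv G$ with Dirichlet conditions, then testing with $w$ gives
\begin{equation}\label{eq:energy}
\|w(t)\|^2+a_\star\int_0^t\|\nabla w\|^2\le\|w(0)\|^2+\frac1{a_\star}\int_0^t\|G\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write the final state of \eqref{eq:state} as $L_a\varphi+S_ay^0$. Let $u_a$ and $u_b$ be the solutions for $a$ and $b$ with the same data. Their difference $u_b-u_a$ solves the equation with coefficient $b$ and $G=(b-a)\nabla u_a$. Since $\|\nabla u_a\|_{L^2(\Q)}\le C(\|\varphi\|_\chi+\|y^0\|)$, we obtain from \eqref{eq:energy}, for all $\varphi$ and $y^0$,
\begin{equation}\label{eq:pert}
\|(L_b-L_a)\varphi+(S_b-S_a)y^0\|\le C\|a-b\|_{L^\infty}\bigl(\|\varphi\|_\chi+\|y^0\|\bigr).
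\end{equation}
Set $v=\varphi_\eps^b-\varphi_\eps^a$, $z_a=u_\eps^a(T)$ and $z_b=u_\eps^b(T)$. Then
\[
z_b-z_a=L_bv+E,\qquad E=(L_b-L_a)\varphi_\eps^a+(S_b-S_a)y^0 .
\]
The optimality conditions $\eps\varphi^a_\eps=-L_a^*z_a$ and $\eps\varphi^b_\eps=-L_b^*z_b$ give
\[
\eps\|v\|_\chi^2=-(L_bv+E,L_bv)-(z_a,(L_b-L_a)v)
\le\tfrac14\|E\|^2+C\sqrt\eps\,\Cost(a)\|a-b\|_{L^\infty}\|v\|_\chi ,
\]
where we used \eqref{eq:apriori} and \eqref{eq:pert}. Hence $\sqrt\eps\|v\|_\chi\le\frac12\|E\|+C\,\Cost(a)\|a-b\|_{L^\infty}$. It remains to bound $\|E\|$ by \eqref{eq:pert} and \eqref{eq:apriori}.
\end{proof}

\section{Controllability of the heat equation at a fixed angular frequency}\label{sec:disc}

From now on we work in the geometry \eqref{eq:geometry}. In this section $C$ depends only on $N$. In particular it does not depend on $r$ or $\chi$.

We need biorthogonal families, as in the moment method of Fattorini and Russell \cite{FR}. Bounds of the following type are classical (see also \cite{SAI}). We give a proof because we need smooth functions and uniform constants.

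\begin{lem}\label{lem:bi}
Let $(\lambda_i)_{i\ge1}$ satisfy $\lambda_i\ge1$ and $|\lambda_i-\lambda_{i'}|\ge(i-i')^2$, and let $0<\sigma\le1$. There exist real functions $q_i\in C^\infty(\mathbb R)$, supported in $[0,\sigma]$, such that
\[
\int_0^\sigma q_i(s)e^{-\lambda_{i'}s}\,ds=\delta_{ii'},\qquad
\|q_i^{(m)}\|_{L^\infty}\le C_m\exp\bigl(C\sqrt{\lambda_i}+C/\sigma\bigr)\quad(m\ge0),
\]
where $C$ is absolute and $C_m$ depends only on $m$.
\end{lem}

\begin{proof}
Fix $i$ and consider the entire function
\[
P(\zeta)=\prod_{i'\ne i}\Bigl(1-\frac{\zeta-\lambda_i}{\lambda_{i'}-\lambda_i}\Bigr)=\sum_{n\ge0}P_n\zeta^n .
\]
It satisfies $P(\lambda_{i'})=\delta_{ii'}$ and
\[
|P(\zeta)|\le\prod_{d\ge1}\bigl(1+|\zeta-\lambda_i|/d^2\bigr)^2\le\exp\bigl(2\pi\sqrt{|\zeta|}+2\pi\sqrt{\lambda_i}\bigr).
\]
Cauchy's inequality on $|\zeta|=n^2$ gives $|P_n|\le e^{2\pi\sqrt{\lambda_i}}e^{2\pi n}/n!^2$.

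Let $A=12e^{2\pi}$. For $s>0$, Cauchy's inequality on the circle of centre $s$ and radius $s/2$ gives
\[
|\partial_s^ne^{-A/s}|\le n!\,(2/s)^ne^{-2A/(3s)}\le(3/A)^nn!^2 .
\]
Thus $\vartheta(s)=e^{-A/s-A/(\sigma-s)}$, extended by zero outside $(0,\sigma)$, is smooth and satisfies $|\vartheta^{(n)}|\le(6/A)^nn!^2$. Define
\[
q_i=\frac1Z\sum_{n\ge0}P_n\vartheta^{(n)},\qquad Z=\int_0^\sigma\vartheta(s)e^{-\lambda_is}\,ds .
\]
The series converges with all its derivatives, and $|q_i^{(m)}|\le C_mZ^{-1}e^{2\pi\sqrt{\lambda_i}}$. Integration by parts gives
\[
\int_0^\sigma q_i(s)e^{-\lambda s}\,ds=\frac{P(\lambda)}Z\int_0^\sigma\vartheta(s)e^{-\lambda s}\,ds,
\]
which proves biorthogonality. Finally, restricting the integral defining $Z$ to $[s_*/2,s_*]$, with $s_*=\min(\sigma/2,\lambda_i^{-1/2})$, yields $Z\ge\exp(-C\sqrt{\lambda_i}-C/\sigma)$.
\end{proof}

Let $\Pi(x')=\prod_{i=3}^N\sqrt{2/\pi}\,\sin x_i$, with $\Pi=1$ if $N=2$. For an integer $\ell\ge1$, let $V_\ell\subset L^2(\Omega)$ be the space of functions $g(\rho)\cos(\ell\theta)\Pi(x')$. These spaces are mutually orthogonal. They are invariant under multiplication by $\chi$ and under the Dirichlet heat semigroup $e^{s\Delta}$.

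Let $\mu_{\ell,1}<\mu_{\ell,2}<\dots$ be the positive zeros of the Bessel function $J_\ell$, and set $\mathcal J_\ell(\xi)=\ell!\,(2/\xi)^\ell J_\ell(\xi)$. We use the following facts from \cite[Chapters 3 and 15]{Watson}, for real $\xi$:
\begin{gather}
\mu_{\ell,1}>\ell,\qquad\lim_{\ell\to\infty}\mu_{\ell,1}/\ell=1,\qquad\mu_{\ell,i+1}-\mu_{\ell,i}>\pi,\qquad\sum_i\mu_{\ell,i}^{-2}=\frac1{4(\ell+1)},\label{eq:zeros}\\
\mathcal J_\ell(\xi)=\prod_i\Bigl(1-\frac{\xi^2}{\mu_{\ell,i}^2}\Bigr),\qquad|\mathcal J_\ell(\xi)|\le1,\qquad\mathcal J_\ell'(\xi)=-\frac{\xi\,\mathcal J_{\ell+1}(\xi)}{2(\ell+1)} .\label{eq:bessel}
\end{gather}
An orthonormal basis of $V_\ell$ is given by the eigenfunctions
\[
e_{\ell,i}=c_{\ell,i}\,\mathcal J_\ell(\mu_{\ell,i}\rho)\,\re(z^\ell)\,\Pi(x'),\qquad c_{\ell,i}>0,
\]
of $-\Delta$, with eigenvalues $\lambda_{\ell,i}=\mu_{\ell,i}^2+N-2$. For each $\ell$, these eigenvalues satisfy the assumptions of Lemma~\ref{lem:bi}. The norm of $e^{s\Delta}$ on $V_\ell$ is at most $e^{-\ell^2s}$. Since $1-\tau\ge e^{-2\tau}$ on $[0,\frac14]$, we also get from \eqref{eq:zeros} and \eqref{eq:bessel} that
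\begin{equation}\label{eq:Jlow}
\mathcal J_\ell(\xi)\ge e^{-\ell/8}\qquad(0\le\xi\le\ell/2).
\end{equation}

\begin{lem}\label{lem:eig}
With $\mu=\mu_{\ell,i}$, one has
\[
1\le c_{\ell,i}\le e^{C\mu},\qquad|e_{\ell,i}|\le e^{C\mu}\rho^\ell,\qquad(\chi e_{\ell,i},e_{\ell,i})\ge r^{2\ell+2}e^{-C\mu}.
\]
\end{lem}

\begin{proof}
Since $|\mathcal J_\ell|\le1$, the normalization gives $1\le c_{\ell,i}^2\,\pi/(2\ell+2)\le c_{\ell,i}^2$. Let $0<R\le1$ and $\rho_0=R\ell/(2\mu)\le R/2$. By \eqref{eq:Jlow} and the inequality $(2\mu/\ell)^{2\ell+2}\le e^{8\mu}$,
\[
\int_{\{\rho<\rho_0\}}e_{\ell,i}^2\,dx\ge c_{\ell,i}^2\,e^{-\ell/4}\,\frac{\pi\rho_0^{2\ell+2}}{2\ell+2}\ge c_{\ell,i}^2R^{2\ell+2}e^{-C\mu}.
\]
The choice $R=1$ gives the upper bound on $c_{\ell,i}$, hence the pointwise bound. The choice $R=r$ gives the last inequality.
\end{proof}

\begin{lem}\label{lem:kill}
Let $\ell\ge1$, $0<\sigma\le1$ and $y\in V_\ell$. There is a control $\varphi$ which steers the heat equation ($a=1$) from $y$ to $0$ in time $\sigma$ and satisfies
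\[
\|\varphi\|_{L^\infty((0,\sigma)\times\omega)}\le r^{-\ell-2}\exp\bigl(-\ell^2\sigma+C\ell+C/\sigma\bigr)\|y\| .
\]
\end{lem}

\begin{proof}
Let $(q_i)$ be given by Lemma~\ref{lem:bi} for $(\lambda_{\ell,i})_i$. On $(0,\sigma)\times\omega$, set
\[
\varphi(t)=-\sum_i(y,e_{\ell,i})\,e^{-\lambda_{\ell,i}\sigma}\,q_i(\sigma-t)\,\frac{e_{\ell,i}}{(\chi e_{\ell,i},e_{\ell,i})}.
\]
By Lemmas~\ref{lem:bi} and~\ref{lem:eig}, the $i$-th term is bounded by $r^{-\ell-2}\exp(C\mu_{\ell,i}-\mu_{\ell,i}^2\sigma+C/\sigma)\|y\|$. Write $\mu_{\ell,i}=\ell+\xi_i$, where $\xi_i\ge i-1$. Then
\[
C\mu_{\ell,i}-\mu_{\ell,i}^2\sigma\le C\ell-\ell^2\sigma+\frac{(C+1)^2}{4\sigma}-\xi_i ,
\]
so the series converges uniformly and obeys the stated bound. As $\chi\varphi(t)\in V_\ell$, the state stays in $V_\ell$. By biorthogonality, for every $i$,
\[
(u(\sigma),e_{\ell,i})=e^{-\lambda_{\ell,i}\sigma}(y,e_{\ell,i})+\int_0^\sigma e^{-\lambda_{\ell,i}(\sigma-t)}(\chi\varphi(t),e_{\ell,i})\,dt=0.\qedhere
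\]
\end{proof}

The next lemma describes how a harmonic polynomial in the coefficient couples two frequencies.

\begin{lem}\label{lem:coupling}
Let $1\le k<k'$ be integers and $D=\dv\bigl(\re(z^{k'-k})\nabla e_{k',1}\bigr)$. Then $D\in V_k\oplus V_{2k'-k}$, and
\[
|e^{s\Delta}D|\le e^{Ck'}\rho^k\quad(s\ge0),\qquad|(D,e_{k,1})|\ge e^{-Ck'}.
\]
\end{lem}

\begin{proof}
Put $d=k'-k$, $H=\re(z^d)$ and $e_{k',1}=f(\rho)\re(z^{k'})\Pi$. A direct computation gives
\[
D=\Bigl[\frac12\Bigl(\frac{d\,f'}\rho-\lambda_{k',1}f\Bigr)\bigl(\re(z^{k'+d})+\rho^{2d}\re(z^k)\bigr)+d\,k'f\rho^{2d-2}\re(z^k)\Bigr]\Pi .
\]
By \eqref{eq:zeros}, \eqref{eq:bessel} and Lemma~\ref{lem:eig}, we have $|f|+|f'/\rho|\le e^{Ck'}$. So $D$ is the sum of two functions $y=g(\rho)\re(z^\ell)\Pi$, with $\ell\in\{k,2k'-k\}$ and $|g|\le e^{Ck'}$. For each of them, $e^{s\Delta}y\in V_\ell$ solves the Dirichlet heat equation in the wedge $\Omega\cap\{|\theta|<\pi/(2\ell)\}$. In this wedge, $e^{Ck'}\re(z^\ell)$ is a nonnegative harmonic function which dominates $|y|$. By the maximum principle it dominates $|e^{s\Delta}y|$ there. Since $e^{s\Delta}y\in V_\ell$, we get $|e^{s\Delta}y|\le e^{Ck'}\rho^\ell\le e^{Ck'}\rho^k$ in all of $\Omega$.

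The product $e_{k,1}e_{k',1}$ vanishes on $\partial\Omega$ together with its gradient, and $H$ is harmonic. Therefore $\int_\Omega H\Delta(e_{k,1}e_{k',1})=0$, which gives
\begin{align*}
-(D,e_{k,1})&=\int_\Omega H\,\nabla e_{k,1}\cdot\nabla e_{k',1}=\frac{\lambda_{k,1}+\lambda_{k',1}}2\int_\Omega He_{k,1}e_{k',1}\\
&=\frac\pi4(\lambda_{k,1}+\lambda_{k',1})\,c_{k,1}c_{k',1}\int_0^1\mathcal J_k(\mu_{k,1}\rho)\,\mathcal J_{k'}(\mu_{k',1}\rho)\,\rho^{2k'+1}\,d\rho .
\end{align*}
The last integrand is nonnegative. By \eqref{eq:Jlow}, it is at least $e^{-k'/4}\rho^{2k'+1}$ for $\rho\le\inf_\ell\ell/(2\mu_{\ell,1})$, and this infimum is a positive absolute constant.
\end{proof}

\section{Construction of the diffusion coefficients}\label{sec:construction}

\subsection{Choice of the parameters and of the coefficients}

Fix $0<\gamma<1/2$ and an integer $M\ge64$ with $1-4M^{-1/2}\ge2\gamma$. In the construction, $C$ depends only on $N$ and $M$, and $C_m$ only on $N$, $M$ and $m$. Set
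\[
K=\log(1/r),\qquad\kappa=M^{-3/2}K,\qquad h=(M-1)K-(2M^2-M-1)\kappa .
\]
These numbers satisfy
\begin{equation}\label{eq:h}
h+K-\kappa=M(K+\kappa)-2M^2\kappa,\qquad h-(2M+1)\kappa\ge(1-4M^{-1/2})MK\ge32K .
\end{equation}
We require $\kappa\ge1$ to exceed finitely many of the constants $C$. This fixes $r_0(N,\gamma)$.

Once $r\le r_0$ and $T$ are given, we take any sufficiently large integer $k_0$ and define, for $j\ge0$,
\[
k_j=k_0M^j,\qquad s_j=\frac{2\kappa}{k_j},\qquad s_j'=\frac{2\kappa+1}{k_j},\qquad I_j=[s_j,s_j'],\qquad\eps_j=e^{-2Kk_{j+1}} .
\]
The variable $s$ stands for $T-t$. We have $s_{j+1}'\le s_j/2$, so the intervals $I_j$ are disjoint. We also write
\[
e_j=e_{k_j,1},\qquad\lambda_j=\lambda_{k_j,1},\qquad B_j=e^{(K+\kappa)k_j},\qquad\Gamma_j=e^{2\kappa k_{j+1}},\qquad H_j=\re\bigl(z^{k_{j+1}-k_j}\bigr).
\]
We assume that $k_0\ge2K$, that $s_0'\le\min(1,T/2)$, and that $\lambda_{k,1}\le(1+1/\kappa)k^2$ for all $k\ge k_0$. The last condition is allowed by \eqref{eq:zeros}. It gives
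\begin{equation}\label{eq:lambda}
2\kappa k_j\le\lambda_js_j'\le(2\kappa+4)k_j,\qquad\lambda_{j+1}s_j'\le M^2(2\kappa+4)k_j .
\end{equation}

Let $D_j=\dv(H_j\nabla e_{j+1})$ and $\alpha_j=(D_j,e_j)$. By Lemma~\ref{lem:coupling}, $|\alpha_j|\ge e^{-Ck_j}$. Let $p_j$ be the first function $q_1$ of Lemma~\ref{lem:bi} for the sequence $(\lambda_{k_j,i})_i$ and $\sigma=1/k_j$. Then $|p_j^{(m)}|\le C_me^{Ck_j}$. We define
\begin{equation}\label{eq:bj}
b_j(t,x)=\frac{B_je^{-\lambda_js_j'}}{\alpha_jB_{j+1}}\;e^{\lambda_{j+1}s}\,p_j(s_j'-s)\,H_j(x),\qquad s=T-t .
\end{equation}
This smooth function vanishes unless $s\in I_j$. The coefficients and the initial datum are
\begin{equation}\label{eq:coeff}
a=1+\sum_{j\ge0}b_j,\qquad a_n=1+\sum_{j<n}b_j+\Gamma_nb_n,\qquad y^0=B_0^{-1}e^{\lambda_0T}e_0 .
\end{equation}

Derivatives of $e^{\lambda_{j+1}s}H_j$ produce only powers of $k_j$, which are bounded by $C_me^{k_j}$. So \eqref{eq:lambda} and the identity in \eqref{eq:h} give
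\begin{equation}\label{eq:bsize}
\|b_j\|_{C^m}\le C_me^{-(h-C)k_j}.
\end{equation}
For $\kappa$ large, the inequality in \eqref{eq:h} then yields
\begin{equation}\label{eq:Gb}
\Gamma_j\|b_j\|_{C^m}\le C_me^{-(1-4M^{-1/2})Kk_{j+1}},\qquad\Gamma_j\|b_j\|_{L^\infty}\le e^{-2Kk_j}.
\end{equation}
Summing over $j$, we find that $a\in C^\infty(\overline{\Q})$ and
\begin{equation}\label{eq:close}
\|a_n-a\|_{C^m}\le C_m\eps_n^\gamma,\qquad\|a-1\|_{C^m}+\|a_n-1\|_{C^m}\le C_m\eps_0^\gamma .
\end{equation}
All these coefficients take values in $[\frac12,\frac32]$ and equal $1$ for $t\le T/2$.

\subsection{A small null control for the coefficient $a$}

\begin{ppt}\label{ppt:cheap}
If $\kappa$ and then $k_0$ are large enough, $y^0$ can be steered to zero at time $T$ for the coefficient $a$, and $\Cost(a)\le e^{-k_0}$.
\end{ppt}

\begin{proof}
Put $t_j=T-s_j'$ and $t_j'=T-s_j$. Then $a=1+b_j$ on $[t_j,t_j']$, and $a=1$ on $[0,t_0]$ and on $[t_j',t_{j+1}]$. We construct the control by induction so that
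\begin{equation}\label{eq:induction}
u(t_j)\in V_{k_j},\qquad\|u(t_j)\|\le Y_j:=e^{-(K-\kappa-C_*)k_j},
\end{equation}
where $C_*\ge4$ depends only on $N$ and $M$ and is fixed in Step~3. On $[0,t_0]$ we take $\varphi=0$. Then $u(t_0)=B_0^{-1}e^{\lambda_0s_0'}e_0$, and \eqref{eq:induction} holds for $j=0$ by \eqref{eq:lambda}. Assume that it holds for some $j$.

\medskip\noindent
\emph{Step 1: the coupling.} On $[t_j,t_j']$ we take $\varphi=0$. Let $\beta=\|b_j\|_{L^\infty}\le1/2$ and $u^{(0)}(t)=e^{(t-t_j)\Delta}u(t_j)$. Define $u^{(i+1)}$, with Dirichlet conditions, by
\[
(\partial_t-\Delta)u^{(i+1)}=\dv(b_j\nabla u^{(i)}),\qquad u^{(i+1)}(t_j)=0 .
\]
By \eqref{eq:energy}, both $\sup_t\|u^{(i)}(t)\|$ and $\|\nabla u^{(i)}\|_{L^2((t_j,t_j')\times\Omega)}$ are at most $\beta^iY_j$. Hence $u=\sum_iu^{(i)}$ on this interval.

The operator $\dv(H_j\nabla\,\cdot)$ preserves the factor $\Pi$. It turns the angular factor $\cos(\ell\theta)$ into a combination of the two factors $\cos((\ell\pm(M-1)k_j)\theta)$. Set
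\[
x_\nu=|1+\nu(M-1)|\qquad(\nu\in\mathbb Z).
\]
These are distinct positive integers, and $u^{(i)}(t)$ lies in the sum of the spaces $V_{x_\nu k_j}$ with $|\nu|\le i$. Therefore
\begin{equation}\label{eq:ynu}
u(t_j')=\sum_{\nu\in\mathbb Z}y_\nu,\qquad y_\nu\in V_{x_\nu k_j},\qquad\|y_\nu\|\le2\beta^{|\nu|}Y_j .
\end{equation}

\medskip\noindent
\emph{Step 2: removal of all components except $y_1$.} The interval $[t_j',t_{j+1}]$ has length
\[
\sigma_j=\frac1{k_j}\Bigl(2\kappa-\frac{2\kappa+1}M\Bigr),\qquad\text{and}\qquad\frac1{k_j}\le\frac{2\kappa}{k_j}\Bigl(1-\frac2M\Bigr)\le\sigma_j\le1 .
\]
For $\nu\ne1$, let $\varphi_\nu$ be the control of Lemma~\ref{lem:kill} which steers $y_\nu$ to zero on this interval. By \eqref{eq:bsize}, \eqref{eq:ynu} and the inequality $r^{-2}\le e^{k_j}$,
\[
\|\varphi_\nu\|_{L^\infty}\le\exp\bigl(k_j(E_\nu+C_*+C(1+|\nu|))\bigr),\qquad
E_\nu=-(K-\kappa)-|\nu|h+Kx_\nu-2\kappa\Bigl(1-\frac2M\Bigr)x_\nu^2 .
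\]
We claim that $E_\nu\le-\kappa(1+|\nu|)/2$. We use $(1-2/M)(M-2)^2\ge M^2-6M$ and $K\ge8M\kappa$.
\begin{itemize}
\item If $\nu=0$, then $x_\nu=1$ and $E_0=-\kappa(1-4/M)\le-\kappa/2$.
\item If $\nu=-1$, then $x_\nu=M-2$ and
\[
E_{-1}\le-2K+(2M^2-M)\kappa-2(M^2-6M)\kappa=-2K+11M\kappa\le-\kappa .
\]
\item If $|\nu|\ge2$, then $|\nu|(M-2)\le x_\nu\le1+|\nu|(M-1)$. Thus $-K-|\nu|(M-1)K+Kx_\nu\le0$, and
\[
E_\nu\le2M^2|\nu|\kappa-2\nu^2(M^2-6M)\kappa\le-(2M^2-24M)|\nu|\kappa\le-|\nu|\kappa .
\]
\end{itemize}
This proves the claim. For $\kappa$ large we obtain $\|\varphi_\nu\|_{L^\infty}\le e^{-3(1+|\nu|)k_j}$. On $[t_j',t_{j+1}]$ we use the control $\varphi=\sum_{\nu\ne1}\varphi_\nu$, which satisfies $|\varphi|\le e^{-2k_j}$.

\medskip\noindent
\emph{Step 3: the remaining component.} Since $x_1=M$, we have $u(t_{j+1})=e^{\sigma_j\Delta}y_1\in V_{k_{j+1}}$. Moreover $k_{j+1}^2\sigma_j=(2M^2\kappa-2M\kappa-M)k_j$. By \eqref{eq:bsize}, \eqref{eq:ynu} and the identity in \eqref{eq:h},
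\[
\|u(t_{j+1})\|\le2\beta Y_je^{-k_{j+1}^2\sigma_j}\le\exp\bigl(k_j(-M(K-\kappa)+C_*+C')\bigr),
\]
where $C'$ depends only on $N$ and $M$, and not on $C_*$. With $C_*=\max(4,C')$ we have $C_*+C'\le MC_*$. This is \eqref{eq:induction} for $j+1$.

\medskip
The resulting control satisfies $|\varphi|\le e^{-2k_0}$ on $(0,T)\times\omega$. The state is continuous on $[0,T]$ with values in $L^2(\Omega)$, and $Y_j\to0$. Hence $u(T)=0$, and $\Cost(a)\le(T|\Omega|)^{1/2}e^{-2k_0}\le e^{-k_0}$ for $k_0$ large.
\end{proof}

\subsection{An almost invisible adjoint solution for the coefficient $a_n$}

\begin{ppt}\label{ppt:adjoint}
If $\kappa$ and then $k_0$ are large enough, there exists for every $n\ge0$ a solution $\psi_n$ of \eqref{eq:adjoint}, with coefficient $a_n$, such that
\[
\|\psi_n(T)\|=e^{(K-\kappa)k_{n+1}},\qquad\|\psi_n\|_{L^2((0,T)\times\omega)}\le e^{-k_0},\qquad(y^0,\psi_n(0))\ge\frac12 .
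\]
\end{ppt}

\begin{proof}
Fix $n$. We regard the coefficients as functions of $s=T-t$, so that \eqref{eq:adjoint} becomes a forward equation in $s$.

\medskip\noindent
\emph{Step 1: an approximate solution.} Let $\Psi_j(s)=B_je^{-\lambda_js}e_j$. For $0\le j\le n$, let $w_j$ be the solution, with Dirichlet conditions and $w_j(0)=0$, of
\begin{equation}\label{eq:wj}
(\partial_s-\Delta)w_j=\dv(b_j\nabla\Psi_{j+1})=\alpha_j^{-1}B_je^{-\lambda_js_j'}\,p_j(s_j'-s)\,D_j .
\end{equation}
Set also
\[
w_{n+1}=\Gamma_n^{-1}\Psi_{n+1}=e^{(K-\kappa)k_{n+1}}e^{-\lambda_{n+1}s}e_{n+1},\qquad w=\sum_{j=0}^{n+1}w_j .
\]
The scalar factor of $D_j$ in \eqref{eq:wj} is supported in $I_j$ and bounded by $e^{(K-\kappa+C)k_j}$. We apply Duhamel's formula with Lemma~\ref{lem:coupling} for $j\le n$, and Lemma~\ref{lem:eig} for $j=n+1$. We also apply \eqref{eq:energy}, noting that $\|H_j\nabla e_{j+1}\|\le\sqrt{\lambda_{j+1}}$. For $\kappa$ large, this gives
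\begin{equation}\label{eq:wsize}
|w_j(s,x)|\le e^{(K-2)k_j}\rho^{k_j},\qquad\|w_j(s)\|\le e^{Kk_j},\qquad\|\nabla w_j\|_{L^2(\Q)}\le e^{Kk_j}
\end{equation}
for $0\le j\le n+1$ and all $s$. Since $\rho<e^{-K}$ in $\omega$, it follows that
\begin{equation}\label{eq:wobs}
|w|\le2e^{-2k_0}\quad\text{in }(0,T)\times\omega .
\end{equation}

Let $j\le n$. The function $w_j$ vanishes for $s\le s_j$ and takes values in $V_{k_j}\oplus V_{2k_{j+1}-k_j}$. For $s\ge s_j'$, the choice of $p_j$ gives
\[
(w_j(s),e_{k_j,i})=\frac{(D_j,e_{k_j,i})}{\alpha_j}\,B_je^{-\lambda_js_j'}\,e^{-\lambda_{k_j,i}(s-s_j')}\,\delta_{1i}=B_je^{-\lambda_js}\,\delta_{1i}.
\]
In other words,
\begin{equation}\label{eq:handover}
w_j=\Psi_j+w_j^+\quad\text{for }s\ge s_j',\qquad w_j^+(s)\in V_{2k_{j+1}-k_j}.
\end{equation}

\medskip\noindent
\emph{Step 2: the error.} By \eqref{eq:wj},
\[
\partial_sw-\dv(a_n\nabla w)=-\dv G,\qquad G=(a_n-1)\nabla w-\sum_{j\le n}b_j\nabla\Psi_{j+1}.
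\]
The field $G$ vanishes unless $s\in I_j$ for some $j\le n$. On $I_n$ we have $w=w_n+\Gamma_n^{-1}\Psi_{n+1}$, so $G=\Gamma_nb_n\nabla w_n$. On $I_j$ with $j<n$, \eqref{eq:handover} gives
\[
G=b_j\nabla(w_j+R_j),\qquad R_j=w_{j+1}^++\sum_{i=j+2}^{n+1}w_i .
\]
Every term of $R_j$ solves the free heat equation for $s\ge s_j/2$, because $s_{j+1}'\le s_j/2$. The angular frequencies of $w_i$ are at least $k_i$. That of $w_{j+1}^+$ is at least $k_{j+2}$, and $\|w_{j+1}^+\|\le\|w_{j+1}\|$. For $i\ge j+2$ we have $k_i^2s_j/2\ge M^2\kappa k_i\ge8Kk_i$. So \eqref{eq:wsize} and the decay on $[s_j/2,s_j]$ give
\[
\|R_j(s_j)\|\le2\sum_{i\ge j+2}e^{-7Kk_i}\le1 .
\]
By \eqref{eq:energy}, $\|\nabla R_j\|_{L^2(I_j\times\Omega)}\le1$. Using \eqref{eq:Gb} and \eqref{eq:wsize}, we conclude that
\[
\|G\|_{L^2(\Q)}\le\sum_{j\ge0}e^{-2Kk_j}\bigl(e^{Kk_j}+1\bigr)\le e^{-2k_0}.
\]

\medskip\noindent
\emph{Step 3: the exact solution.} Let $\psi_n$ solve \eqref{eq:adjoint} with coefficient $a_n$ and final datum
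\[
\psi_n(T)=w(0)=e^{(K-\kappa)k_{n+1}}e_{n+1}.
\]
By \eqref{eq:energy} with $a_\star=1/2$,
\begin{equation}\label{eq:error}
\|\psi_n(T-s)-w(s)\|\le\sqrt2\,e^{-2k_0}\qquad(0\le s\le T).
\end{equation}
Together with \eqref{eq:wobs}, this gives the bound on $(0,T)\times\omega$ for $k_0$ large, independently of $n$.

By \eqref{eq:handover} and the orthogonality of the spaces $V_\ell$, we have $(w(s_0'),e_0)=B_0e^{-\lambda_0s_0'}$. This number is at least $1$ by \eqref{eq:lambda}. Thus \eqref{eq:error} gives $(\psi_n(T-s_0'),e_0)\ge\frac12B_0e^{-\lambda_0s_0'}$. Since $a_n=1$ for $s\ge s_0'$, we get $(\psi_n(0),e_0)\ge\frac12B_0e^{-\lambda_0T}$. By \eqref{eq:coeff}, this is the last inequality of the statement.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k_0$ so large that Propositions~\ref{ppt:cheap} and~\ref{ppt:adjoint} apply, that $e^{k_0}\ge4\Lambda$, and that $a$ and all the $a_n$ belong to $\mathcal V$. The last requirement can be met by \eqref{eq:close}, since $\eps_0\to0$ as $k_0\to\infty$. Assertion (i) is contained in \eqref{eq:close}. Assertion (ii) follows from \eqref{eq:apriori} and Proposition~\ref{ppt:cheap}.

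Since $a_n=1$ for $t\le T/2$ and $y^0\in V_{k_0}$, Lemma~\ref{lem:kill} with $\sigma=\min(1,T/2)$ provides one null control which works for every $a_n$. Hence $\overline\Cost=\sup_n\Cost(a_n)$ is finite. Let $0\le\eps\le\eps_n$. By \eqref{eq:apriori},
\[
\|u_\eps^{a_n}(T)\|\le\overline\Cost\,e^{-Kk_{n+1}}.
\]
We apply \eqref{eq:duality} with the solution $\psi_n$ of Proposition~\ref{ppt:adjoint}, and obtain
\[
\frac12\le(y^0,\psi_n(0))\le\overline\Cost\,e^{-\kappa k_{n+1}}+e^{-k_0}\|\chi\varphi_\eps^{a_n}\|_{L^2(\Q)} .
\]
For large $n$, the first term on the right is at most $1/4$. Then $\|\chi\varphi_\eps^{a_n}\|_{L^2(\Q)}\ge e^{k_0}/4\ge\Lambda$, which is (iii).
\end{proof}

In the two remaining proofs, the constants may depend on all the fixed data. The heat equation is null controllable in time $T/2$ in the geometry \eqref{eq:geometry}. For $N=2$ this is the result of \cite{FI,LR} recalled in the introduction. For $N\ge3$ it follows by expanding in the sine basis in $x'$, since each coefficient solves the heat equation in the disc with an additional constant damping. Consequently,
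\begin{equation}\label{eq:uniform}
\Cost(b)\le C\|y^0\|\quad\text{for all }y^0\in L^2(\Omega)\text{ and all coefficients $b$ equal to $1$ for }t\le T/2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{coro:lip}]
The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:uniform}.

For the lower bound, fix $\gamma'\in(\gamma,1/2)$ and perform the construction with $\gamma'$ and $\Lambda=2$. It works, with $a,a_n\in\mathcal A$, for every integer $k_0\ge k_*$. We may assume that the integer $k_*$ satisfies $k_*/(k_*+1)\ge\gamma/\gamma'$. Write a small $\eps$ as $e^{-2KX}$. Choose $n$ with $k_*\le XM^{-n-1}<Mk_*$, and take $k_0=\lfloor XM^{-n-1}\rfloor$. Then $\gamma X/\gamma'\le k_{n+1}\le X$, that is,
\[
\eps\le\eps_n\le\eps^{\gamma/\gamma'} .
\]
Only finitely many values of $k_0$ occur, and $n\to\infty$ as $\eps\to0$. So the data $y^0$ remain bounded, and assertion (iii) applies for all small $\eps$. We obtain
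\[
\|\varphi_\eps^{a_n}-\varphi_\eps^a\|_\chi\ge1,\qquad\|a_n-a\|_{C^m}\le C_m\eps_n^{\gamma'}\le C_m\eps^\gamma .
\]
Since the controls are linear in $y^0$, this gives $\mathcal L(\eps)\ge c\,\eps^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:disc}]
Take $a$ and $a_n$ from Theorem~\ref{thm:lower} with $\gamma=1/4$ and $\Lambda=2$. By \eqref{eq:uniform}, the linear maps $y^0\mapsto\varphi_0^{a_n}-\varphi_0^a$ are uniformly bounded. The data for which they tend to zero therefore form a closed subspace of $L^2(\Omega)$. By (ii) and (iii) with $\eps=0$, this subspace is proper. Its complement is thus open and dense.
\end{proof}

\section{Conclusion and perspectives}

In each dimension $N\ge2$, the worst exponent, over all geometries, for the growth of the Lipschitz constant of $a\mapsto\varphi_\eps^a$ is exactly $1/2$. In the geometry \eqref{eq:geometry} with $r$ small, there is no modulus of continuity which is uniform in $\eps$, even for the $C^\infty$ topology and near the heat equation. So the continuity statement of \cite{CL} does not extend, in general, to the null control of minimal norm.

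Our lower bound approaches $1/2$ only as $r\to0$, and we do not determine the exponent of a fixed geometry. The construction also needs eigenfunctions which are exponentially small on $\omega$, so it says nothing about $N=1$.

A second question concerns the quasilinear problem. The coefficients \eqref{eq:coeff} are not claimed to be of the form $F(|\nabla u|)$ for a controlled trajectory $u$. In particular, our results do not explain the loss of convergence of the fixed point iterations observed for small $\eps$ in the one-dimensional experiments of \cite[Section~4]{CL}. It would be interesting to know whether a similar instability occurs within that smaller class of coefficients.

\end{document}
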